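# Learning Conserved Networks from Few Noisy Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing methods recover a conserved network from its edge flows by computing the null space of a data matrix. They need at least as many steady states as there are independent flows, and their guarantees assume exact data. We determine how many noisy steady states are needed. For networks with $e$ edges, node degrees at most $\Delta\le e^{1-\varepsilon}$ and signal-to-noise ratio $\xi$, the answer under Gaussian fluctuations and errors is $\Theta\big(1+\Delta\log e/\log(1+\xi^2)\big)$, at every noise level. The upper bound allows loops, several sources and arbitrary base loads, and its algorithm takes polynomial time for fixed $\Delta$. The lower bound holds already for arborescence networks. For arborescences with independent demands, a second algorithm attains the optimal order at bounded $\xi$, in polynomial time for every $\Delta$ and without knowing the error variances.

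---

Power, water and gas networks carry a quantity that is conserved at every junction. Their meters are often better documented than their connections, so one would like to infer the connections from the readings. Readings are noisy, and a large network may be reconfigured before many of them accumulate. The number of readings that a method needs therefore decides whether it can be used.

Rajeswaran and Narasimhan [2] combined principal component analysis with graph realization to recover a conserved network up to 2-isomorphism. Jayadev, Narasimhan and Bhatt [1] showed that an arborescence network is recovered exactly, in polynomial time, from $n_s>e$ noise-free steady states. Both papers treat noise by simulation, as does later work on link prediction [3]. The methods of [4, 5] learn flow networks from node potentials, which are not observed here.

Logarithmic sample bounds are known for a single sparse regression [6], also with noisy regressors [7]. There the response variable is given and the regressors are non-degenerate. In a conserved network no response is designated, and the flows satisfy many exact linear relations. Connelly, Gortler and Theran [8] recover a graph from one vector of edge lengths by lattice reduction, which requires very high precision. We know of no earlier finite-sample guarantee for reconstruction from noisy edge flows.

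This paper makes four contributions. (i) The conservation equations of any conserved network are recovered from $O(1+\Delta\log e/\log(1+\xi^2))$ noisy samples, and an arborescence is then recovered exactly (Theorems 3 and 4). (ii) For arborescences with independent demands, $O(\Delta(1+1/\xi)^2\log e)$ samples and $O(n_se^2)$ operations suffice (Theorem 5). (iii) Without noise, an adaptation of [8] needs one sample and polynomial time (Theorem 6). (iv) The sample size in (i) is optimal up to a constant factor (Theorem 7).

## 1. Conservation Graphs

Let the network be a digraph with $e$ labelled edges. Nodes other than sources and sinks are called *internal*. There are $m$ of them, each incident with at most $\Delta\le e$ edges. As in [1], merging all sources and sinks into one environment node gives the conservation graph $G_c$. We assume it is connected, so it has $N=m+1\le e+1$ nodes.

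For a function $\phi$ on the nodes, let $(\nabla\phi)_f=\phi(\text{tail of }f)-\phi(\text{head of }f)$. These vectors form the *cut space* $\mathcal C$, which is the row space of the incidence matrix. Its members are the conservation equations, and the conserved flows form $\mathcal C^\perp$.

For a node set $S$, let $\partial S$ be the set of edges with exactly one end in $S$. We call $\nabla 1_S$ a *cut vector* of size $|\partial S|$. Let $\mathcal C_k$ be the span of the cut vectors of size less than $k$. Then $\mathcal C_1=\{0\}$, and $\mathcal C_{\Delta+1}=\mathcal C$ because the equations of the internal nodes span $\mathcal C$.

An integer vector $c\in\mathcal C$ equals $\nabla\phi$ for an integer-valued $\phi$. The level sets $S_t=\{\phi\ge t\}$, $t\in\mathbb Z$, satisfy

$$c=\sum_t\nabla 1_{S_t},\qquad \|c\|_1=\sum_t|\partial S_t|. \tag{1}$$

A graph can have a number of cuts of size $k$ that is exponential in $k$. We show that only polynomially many remain once smaller cuts are factored out. We use two published results on undirected multigraphs with $N$ nodes.

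- **Gomory–Hu tree [9].** There is a tree $T$ on the node set such that, for every edge $uv$ of $T$, the component $S_{uv}$ of $T-uv$ containing $u$ defines a minimum cut between $u$ and $v$.
- **Cut counting (Fung, Hariharan, Harvey and Panigrahi [10]).** Let $H$ be a set of edges such that the two ends of each cannot be separated by fewer than $K$ edges. For $\alpha\ge1$, there are at most $N^{2\alpha}$ distinct sets $\partial S\cap H$ with $|\partial S|\le\alpha K$.

**Theorem 1.** *For every $k\ge1$, the integer vectors $c\in\mathcal C$ with $\|c\|_1\le2k$ lie in at most $N^{32}$ cosets of $\mathcal C_k$.*

**Proof.** Let $T$ be a Gomory–Hu tree of $G_c$. Every $\phi$ satisfies

$$\phi=\text{constant}+\sum_{uv\in T}(\phi(u)-\phi(v))\,1_{S_{uv}},$$

since both sides have the same difference across each edge of $T$. Let $H$ consist of the edges $uv\in T$ with $|\partial S_{uv}|\ge k$. The coset of $\nabla\phi$ is then determined by the differences of $\phi$ across $H$.

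Let $\pi(S)$ be the set of edges of $H$ with exactly one end in $S$. To count these sets we add dummy edges, a device also used in [10]. Form a multigraph from $N$ copies of each edge of $G_c$ and one copy of each edge of $H$. In it, separating the ends of an edge of $H$ takes at least $Nk$ edges. A set with $|\partial S|\le\alpha k$ in $G_c$ has at most $(\alpha+1)Nk$ boundary edges in the multigraph. Hence such sets give at most $N^{2\alpha+2}$ values of $\pi(S)$.

Now consider sets with $|\partial S|\le2k$. There are at most $N^6$ values of $\pi(S)$, and we fix one such set $S_0$ for each value. Suppose $\pi(S)=\pi(S_0)$. The difference of $1_S$ is zero across the edges of $H\setminus\pi(S_0)$. Across $uv\in\pi(S_0)$ with $u\in S_0$, the difference $1_S(u)-1_S(v)$ is $+1$ if $uv\in\pi(S\cap S_0)$ and $-1$ otherwise. Since $|\partial(S\cap S_0)|\le4k$, there are at most $N^{10}$ values of $\pi(S\cap S_0)$. So the cut vectors of size at most $2k$, including zero, occupy at most $N^{16}$ cosets.

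If $\|c\|_1\le2k$, at most two terms in (1) have size $k$ or more, and the others lie in $\mathcal C_k$. This leaves at most $N^{32}$ cosets for $c$. **Q.E.D**

## 2. Problem Formulation and Approach

Fix a spanning tree of $G_c$, unknown to the learner, and let $B$ be its fundamental circuit matrix. This integer matrix is the identity on the chords, and $\ker B=\mathcal C$. Every conserved flow is $B^Tu$, where $u$ lists the chord flows. We observe

$$y_i=x_i+z_i,\qquad x_i=B^T(\mu_i+s\,g_i),\qquad i=1,\dots,n_s. \tag{2}$$

Here $s>0$, and the fluctuations $g_i\sim\mathcal N(0,I)$ and errors $z_i\sim\mathcal N(0,\Sigma_e)$ are all independent, with $\Sigma_e\preceq\sigma^2I$. The base loads $\mu_i$ are unknown and arbitrary. They may be random if they are independent of the fluctuations and errors, in which case we condition on them. This is a smoothed model in the sense of [13].

Model (2) covers independent samples from any Gaussian flow distribution of full rank on $\mathcal C^\perp$, with $s^2$ the least eigenvalue of the chord covariance. In particular, it covers the independent Gaussian demands simulated in [1]. We write $Y=X+Z$ for the $e\times n_s$ data matrices. For a failure probability $\delta\in(0,1)$, put

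$$\xi=s^2/\sigma^2,\qquad \eta=1/\xi,\qquad M=2e+1,\qquad L=36\log M+\log(1/\delta).$$

At most $M^j$ vectors of $\mathbb Z^e$ have $\ell_1$ norm at most $j$. Unmarked norms are Euclidean, and $e$ always denotes the number of edges.

Networks with the same cut space admit the same flows, so $\mathcal C$ is the most that can be learned in general. Graph realization turns $\mathcal C$ into $G_c$, up to 2-isomorphism, in polynomial time [2, 11, 12]. Our approach is to build $\mathcal C_2,\mathcal C_3,\dots$ in turn, testing one short equation from each coset of the space already found.

We use four standard Gaussian bounds, valid for $t>0$.

- **(P1)** A standard normal variable exceeds $\sqrt{2t}$ with probability at most $\exp(-t)$. The same bound holds for the event $\chi_n^2>n+2\sqrt{nt}+2t$ [14].
- **(P2)** If $v\sim\mathcal N(v_0,I_n)$, then $\Pr[\|v\|^2\le n\exp(-t)]\le\exp(-n\min(t,t^2)/6)$. Indeed, the probability is largest at $v_0=0$, where the Chernoff exponent is $\frac n2(t-1+\exp(-t))$.
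- **(P3)** A uniform unit vector in $\mathbb R^n$ has absolute inner product above $t$ with a fixed unit vector with probability at most $2\exp(-nt^2/2)$ [15].
- **(P4)** For $k\le n$, the singular values of an $n\times k$ standard Gaussian matrix are within $\sqrt k+\sqrt{2t}$ of $\sqrt n$, except with probability $2\exp(-t)$ [16].

## 3. Network Reconstruction from Flows

In this section $\Delta$ is known, and so is $\Sigma_e$, as in [1]. By adding independent noise of covariance $\sigma^2I-\Sigma_e$, we may assume $\Sigma_e=\sigma^2I$ with $\sigma>0$. The value of $s$ is not needed. We abbreviate $n=n_s$ and assume

$$n\ \ge\ \frac{4000\,\Delta L}{\log(1+\xi^2)}. \tag{3}$$

### A. Testing a conservation equation

Let $a\in\{0,\pm1\}^e$ have exactly $k$ non-zero entries, where $1\le k\le\Delta$. Define its imbalance $r$ and, for $b\in\mathbb Z^e$, a comparison signal $w_b$:

$$r=Y^Ta,\qquad w_b=Y^T\Big(b-\frac{a^Tb}{k}\,a\Big).$$

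We *accept* $a$ if both of the following hold:

$$\|r\|^2\le k\sigma^2\big(n+2\sqrt{nL}+2L\big), \tag{T1}$$

$$\langle r,w_b\rangle\le\sigma\sqrt{2k\|b\|_1L}\;\|w_b\|\quad\text{for all }b\in\mathbb Z^e\text{ with }1\le\|b\|_1<k/2. \tag{T2}$$

The first condition is the usual chi-square test of a balance. The second catches equations that are wrong in only a few terms. Their imbalance is hardly larger than the noise, but it is correlated with the missing flows.

**Theorem 2.** *Assume (3).*

*(a) If $a\in\mathcal C$, it is rejected with probability at most $3M\exp(-L)$.*

*(b) If $a\notin\mathcal C$ and $j=\|Ba\|^2$, it is accepted with probability at most $4\exp(-\min(j,k)L)$.*

**Proof.** (a) Here $r=Z^Ta\sim\mathcal N(0,k\sigma^2I)$. It is independent of $w_b$, because $b-(a^Tb/k)a$ is orthogonal to $a$. By (P1), condition (T1) fails with probability at most $\exp(-L)$, and (T2) fails at $b$ with probability at most $\exp(-\|b\|_1L)$. The total is at most $\exp(-L)+\sum_{i\ge1}M^i\exp(-iL)\le3M\exp(-L)$.

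(b) The number $j$ is a positive integer. The true imbalance $d=X^Ta$ is Gaussian with covariance $js^2I$. Put

$$h=\min(j,k),\qquad q=h\xi/k,\qquad\lambda=\log(1+q).$$

*Case 1: $q\ge1$ or $h\ge k/2$.* We first show that

$$n\min(\lambda,\lambda^2)\ge400\,hL. \tag{4}$$

If $q\ge1$, then $\min(\lambda,\lambda^2)\ge\lambda\log2$. Concavity gives $\lambda\ge\frac hk\log(1+\xi)\ge\frac h{2k}\log(1+\xi^2)$, so (3) implies (4). If $q<1$ and $h\ge k/2$, then $1>\lambda\ge q\log2\ge\xi/3$. Thus $\lambda^2\ge\frac19\log(1+\xi^2)$, and (4) follows again.

The vector $r$ has covariance $(js^2+k\sigma^2)I$, and $js^2+k\sigma^2\ge k\sigma^2\exp(\lambda)$. By (4),

$$1+2\sqrt{L/n}+2L/n\le\exp\big(2\sqrt{L/n}\big)\le\exp(\lambda/2).$$

By (P2) with $t=\lambda/2$, condition (T1) holds with probability at most $\exp(-n\min(\lambda,\lambda^2)/24)\le\exp(-hL)$.

*Case 2: $q<1$ and $h<k/2$.* Now $h=j$ and $j<k\eta$. Since $\log(1+\xi^2)\le\min(\xi,\xi^2)$, assumption (3) gives

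$$n\ge2000\,k\eta(1+\eta)L\ge2000\,jL. \tag{5}$$

Let $b$ equal $Ba$ on the chords and zero on the branches. Then $Bb=Ba$, so $X^Tb=d$. Also $1\le\|b\|_1\le\|b\|^2=j<k/2$, so $b$ occurs in (T2). Write

$$w=w_b=\alpha d+\nu,\qquad r=d+\nu',\qquad\alpha=1-a^Tb/k\in[\tfrac12,\tfrac32].$$

The vectors $d,\nu,\nu'$ are independent. The last two are centred isotropic Gaussians, with coordinate variances at most $j\sigma^2$ and equal to $k\sigma^2$, respectively. By (P1), (P2) and (5), each of the following fails with probability at most $\exp(-jL)$:

$$\|d\|^2\ge njs^2/2,\qquad\|\nu\|^2\le2nj\sigma^2,$$

$$\langle d,\nu\rangle\ge-\sigma j\sqrt{2L}\,\|d\|,\qquad\langle\nu',w\rangle\ge-\sigma\sqrt{2kjL}\,\|w\|.$$

Suppose all four hold. Since $n\ge64j\eta L$, we have $\sigma j\sqrt{2L}\le\|d\|/4$, and hence $\langle d,w\rangle\ge\|d\|^2/4>0$. Moreover,

$$\|w\|\le(\tfrac32+2\sqrt\eta)\|d\|\le\tfrac52\sqrt{1+\eta}\,\|d\|.$$

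Using (5) once more,

$$\frac{\langle d,w\rangle}{\|w\|}\ge s\sqrt{\frac{nj}{200(1+\eta)}}>2\sigma\sqrt{2kjL}.$$

Therefore $\langle r,w\rangle>\sigma\sqrt{2kjL}\,\|w\|$. This violates (T2), because $\|b\|_1\le j$. **Q.E.D**

### B. Identifying the cut space

**Algorithm 1: Recovery of the cut space**

1. Set $V=\{0\}$.
2. For $k=1,\dots,\Delta$:
   - Group the vectors of $\{0,\pm1\}^e$ with exactly $k$ non-zero entries by their coset modulo $V$.
   - Test the lexicographically first vector of each group.
   - Enlarge $V$ by the span of the accepted vectors.
3. Return $V$.

**Theorem 3 (main theorem).** *For every conserved network and all base loads in (2), Algorithm 1 returns $\mathcal C$ with probability at least $1-\delta$, provided that (3) holds.*

**Proof.** Let $\mathcal L_k$ be the list that would be tested at stage $k$ if $V=\mathcal C_k$. This list does not depend on the data, and it has at most $M^k$ members.

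Two members with the same image under $B$ differ by an integer vector of $\mathcal C$ with $\ell_1$ norm at most $2k$. Distinct members lie in distinct cosets of $\mathcal C_k$. By Theorem 1, at most $M^{32}$ members share any given image. Hence at most $M^{32}$ members lie in $\mathcal C$, and at most $M^{32+j}$ members have $\|Ba\|^2=j$.

By Theorem 2, the probability that some member of $\mathcal L_k$ is misjudged is at most

$$3M^{33}\exp(-L)+\sum_{j=1}^{k-1}4M^{32+j}\exp(-jL)+4M^k\exp(-kL)\le11M^{33}\exp(-L).$$

The sum over $k\le\Delta$ is at most $M^{36}\exp(-L)=\delta$.

Suppose nothing is misjudged, and that $V=\mathcal C_k$ at the start of stage $k$, as is true for $k=1$. Each accepted vector lies in $\mathcal C$ and has $\ell_1$ norm $k$, so it lies in $\mathcal C_{k+1}$ by (1). Conversely, each cut vector of size $k$ is congruent modulo $\mathcal C_k$ to a member of $\mathcal L_k$. That member lies in $\mathcal C$ and is accepted. The stage therefore ends with $V=\mathcal C_{k+1}$, and the output is $\mathcal C_{\Delta+1}=\mathcal C$. **Q.E.D**

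**Remark 1.** The degree bound enters only through $\mathcal C_{\Delta+1}=\mathcal C$. The Gomory–Hu cuts span $\mathcal C$, so $\Delta$ may be replaced by the largest edge connectivity between two nodes of $G_c$.

### C. Reconstructing an arborescence network

An *arborescence network* is a tree directed away from a single source. We require every internal node to have at least two outgoing edges. This is necessary for exact recovery, since two edges in series carry the same flow and their order cannot be observed. The *children* of an edge are the edges leaving its head.

The next step is essentially due to [1]. We give a short proof for completeness.

**Theorem 4.** *An arborescence network can be computed from $\mathcal C$ in polynomial time. Under (3), it is therefore recovered exactly with probability at least $1-\delta$.*

**Proof.** Let $D(f)$ be the set of sink edges at or below the edge $f$. The sink flows are free coordinates on $\mathcal C^\perp$, and $x_f=\sum_{c\in D(f)}x_c$. The sets $D(f)$ are non-empty and distinct, and $D(g)\subsetneq D(f)$ exactly when $g$ lies below $f$.

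A non-sink flow is the sum of the flows of its children. A sink flow $x_f$ is not a non-negative combination of other flows on $\mathcal C^\perp$, since any edge $g$ with a positive coefficient would have $D(g)=\{f\}$. So one linear feasibility problem per edge identifies the sink edges.

Solving for the other flows in terms of the sink flows gives all the sets $D(f)$. The parent of $g$ is the edge whose set is the smallest one strictly containing $D(g)$. Edges without a parent leave the source. **Q.E.D**

## 4. Illustrative Example

Let a source feed a node $u$, and let a node $v$ feed a sink. Join $u$ to $v$ by $\Delta-1\ge3$ disjoint pipelines with $\ell$ metered edges each. Take one edge of each pipeline as a chord.

The inflow, or the outflow, equals the sum of one flow from each pipeline. This gives $2\ell^{\Delta-1}$ true equations with $\Delta$ terms. Omitting a fixed pipeline gives $2\ell^{\Delta-2}$ false equations with $j=1$. Theorem 2 bounds the acceptance probability of each by only $4\exp(-L)$, which is too weak for a union bound over all of them when $\Delta$ is large.

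Algorithm 1 avoids this union bound. At stage 2 it learns that the flows along each pipeline agree, and that the inflow equals the outflow. All these false equations then lie in one coset, and only one representative is tested at stage $\Delta-1$. The variance of its imbalance exceeds the noise level by the small fraction $\xi/(\Delta-1)$, but (T2) detects its correlation with the omitted pipeline. Stage $\Delta$ supplies the remaining true equation.

## 5. Time Complexity

Algorithm 1 sorts at most $M^\Delta$ vectors into cosets per stage, and each test involves at most $M^{\Delta/2}$ vectors $b$. It takes $n_sM^{3\Delta/2+O(1)}$ arithmetic operations, which is polynomial for fixed $\Delta$. We now remove the exponential dependence on $\Delta$ in two settings.

### A. Arborescences with independent demands

We say that an arborescence network has *independent demands* if:

- the samples are independent and identically distributed;
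- the sink flows are independent, with $x_c\sim\mathcal N(m_c,v_c)$ and $m_c\ge\sqrt{v_c}\ge s$;
- the errors are independent across edges, with variances $\sigma_f^2\le\sigma^2$.

This is a special case of (2). The condition on the means is mild for flows that are meant to be positive. None of these parameters, nor $\Delta$, is given to the algorithm.

Flows along a path of the tree can be almost collinear, which obstructs sparse regression on all edges at once. We regress only on the top edges of the subtrees built so far, whose flows are independent. The regression is orthogonal matching pursuit, and we analyse it by the restricted-run argument of [17, 18]. In this subsection $n=n_s-1$ and $t=\sqrt{2L/n}$.

**Algorithm 2: Assembly of an arborescence**

1. Sort the edges by increasing sample mean. Let $\tilde y_f$ be row $f$ of $Y$ with its mean removed. Set $F=\emptyset$.
2. For each edge $f$ in this order:
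   - Set $S=\emptyset$ and $r=\tilde y_f$.
   - While some $g\in F\setminus S$ has $|\langle r,\tilde y_g\rangle|/\|\tilde y_g\|>t\|r\|$, add to $S$ the edge maximizing this ratio. Then reset $r$ to the least-squares residual of $\tilde y_f$ on $(\tilde y_g)_{g\in S}$.
   - Declare $S$ the children of $f$, and replace $F$ by $(F\setminus S)\cup\{f\}$.
3. Attach the edges remaining in $F$ to the source.

**Theorem 5.** *Suppose the demands are independent and $n_s\ge1+1000\Delta(1+1/\xi)^2L$. With probability at least $1-\delta$, Algorithm 2 returns the exact network after $O(n_se^2)$ arithmetic operations.*

**Proof.** *The order.* Let $g$ be a child of $f$, and let $v\ge s^2$ be the total variance of the sinks in $D(f)\setminus D(g)$. The difference between the readings of $f$ and $g$ has mean at least $\sqrt v$ and variance at most $v(1+2\eta)$. By (P1), their sample means are misordered with probability at most $\exp(-n_s/(2+4\eta))\le\exp(-L)$.

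Gaussian sample means are independent of the centred data. We may therefore condition on an order in which every edge follows its children. In an orthonormal basis of the complement of the all-ones vector, the centred data are $n$ independent centred samples.

Fix $f$, and let $K$ be its set of children, so that $|K|\le\Delta-1$. Let $F_f$ be the set of edges that precede $f$ and have no parent preceding $f$. This set depends only on the order, and it equals $F$ if all earlier steps were correct. It contains $K$, and each $g\in F_f\setminus K$ has $D(g)\cap D(f)=\emptyset$. For such $g$, the row $\tilde y_g$ is independent of $(\tilde y_f,(\tilde y_{g'})_{g'\in K})$.

*Edges outside $K$.* Consider the restricted run that chooses only from $K$ and continues until $S=K$. Its residuals, at most $\Delta$ in number, are independent of each $\tilde y_g$ with $g\in F_f\setminus K$. By (P3), no such $g$ passes the threshold at any of them, except with probability $2e\Delta\exp(-L)$. It remains to show that some child passes the threshold whenever $S\subsetneq K$. The actual run then agrees with the restricted run and stops at $K$.

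*Edges in $K$.* Let $v_g\ge s^2$ be the variance of $x_g$. The children's flows are independent, so Gaussian conditioning gives

$$\tilde y_f=\sum_{g\in K}\frac{v_g}{v_g+\sigma_g^2}\,\tilde y_g+\zeta,\qquad\zeta\sim\mathcal N(0,\tau^2I_n).$$

Here $\zeta$ is independent of the children's rows, and

$$\tau^2=\sigma_f^2+\sum_{g\in K}\frac{v_g\sigma_g^2}{v_g+\sigma_g^2}\le\Delta\sigma^2.$$

By (P4), the matrix with columns $\tilde y_g/\sqrt{n(v_g+\sigma_g^2)}$, $g\in K$, has singular values in $[3/4,5/4]$, except with probability $2\exp(-L)$. Then the matrix $\Psi$ with unit columns $\psi_g=\tilde y_g/\|\tilde y_g\|$ has least singular value at least $1/2$. Also $\tilde y_f=\Psi\theta+\zeta$, where

$$\theta_g\ge\tfrac34\theta_0,\qquad\theta_0=s\sqrt{n/(1+\eta)}.$$

Let $\tilde y_f=\Psi\hat\theta+\zeta_\perp$ be the least-squares decomposition. Given the children's rows, $\hat\theta_g-\theta_g$ is centred Gaussian with variance at most $4\tau^2$. By (P1), except with probability $\Delta\exp(-L)$, we have $\hat\theta_g\ge\theta_0/2$ for all $g\in K$ and $\|\zeta_\perp\|^2\le2n\tau^2$.

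Let $J=K\setminus S\ne\emptyset$. The residual is the orthogonal sum $r=p+\zeta_\perp$, where $p$ is the component of $\Psi_J\hat\theta_J$ orthogonal to the columns in $S$. The vector $p$ is a combination of columns of $\Psi$ whose coefficients on $J$ are $\hat\theta_J$. Hence

$$\|p\|\ge\|\hat\theta_J\|/2\ge\sqrt{|J|}\,\theta_0/4.$$

Put $\omega=\max_{g\in J}|\langle\psi_g,r\rangle|$. Then

$$\|p\|^2=\sum_{g\in J}\hat\theta_g\langle\psi_g,r\rangle\le2\|p\|\sqrt{|J|}\,\omega.$$

Thus $\omega^2\ge\|p\|^2/(4|J|)\ge\theta_0^2/64$, and

$$\frac{\|r\|^2}{\omega^2}\le4\Delta+128\Delta\eta(1+\eta)<\frac n{2L}=\frac1{t^2}.$$

So a child passes the threshold.

Summed over all edges, the failure probabilities total at most $M^3\exp(-L)\le\delta$. In a successful run each edge is selected at most once. There are thus at most $2e$ scans, each costing $O(n_se)$ operations including the Gram–Schmidt update. **Q.E.D**

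### B. Exact measurements

The following adapts the lattice argument of Lagarias, Odlyzko and Frieze [20], which was applied to graph reconstruction in [8]. We include it to cover the noise-free setting of [1] at every degree.

**Theorem 6.** *If $\sigma=0$ and $s$ is known, one sample $x$ from (2) yields $\mathcal C$ with probability at least $1-\delta$. The time is polynomial in $e$, $\log(2+\|x\|)$ and $\log(2+1/(s\delta))$.*

**Proof.** Put $R=2^ee$ and $Q=\lceil2eR(2R+1)^e/(s\delta)\rceil$. Round $Qx$ to the nearest integer vector $\bar x$, and consider the lattice $\{(a,a^T\bar x):a\in\mathbb Z^e\}$. The node equations give $m$ independent lattice vectors of length at most $2e$.

An LLL-reduced basis is computable in polynomial time. Its first $m$ vectors are at most $2^{(e-1)/2}$ times as long as the longest of any $m$ independent lattice vectors [19]. They therefore have length at most $R$.

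A lattice vector of length at most $R$ has $|a^Tx|\le2eR/Q$. If $a\notin\mathcal C$, then $a^Tx$ is Gaussian with variance at least $s^2$, so this has probability at most $2eR/(Qs)$. There are at most $(2R+1)^e$ choices of $a$. Hence, with probability at least $1-\delta$, every basis vector of length at most $R$ has $a\in\mathcal C$. These vectors $a$ span $\mathcal C$, whose dimension is $m$. **Q.E.D**

## 6. Limits Imposed by Noisy Measurements

We now show that no method can use substantially fewer samples, whatever its running time. As in [6], the tool is Fano's inequality.

**Theorem 7.** *Let $\Delta\ge3$, $e\ge8\Delta$ and $\Sigma_e=\sigma^2I$ with $\sigma>0$. Suppose a method recovers $\mathcal C$ with probability at least $1/2$ for every arborescence network with independent demands, at most $e$ edges and internal degrees at most $\Delta$. Then*

$$n_s\ge\frac{\Delta\log(e/(2\Delta))}{32\log(1+\xi^2)}.$$

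**Proof.** Put $k=\lfloor(\Delta-1)/2\rfloor\ge\Delta/4$ and $p=\lfloor e/(2k+2)\rfloor\ge e/(2\Delta)\ge4$. Fix a binary arborescence with one source edge and $p$ terminal edges $f_1,\dots,f_p$. Below each $f_i$ attach $k$ *heavy* sink edges of variance $s^2+\sigma^2$ and $k$ *light* sink edges of variance $s^2$. All sink flows have mean $\sqrt{s^2+\sigma^2}$. There are $2p-1+2kp\le e$ edges, and degrees are at most $2k+1\le\Delta$.

Only the positions of the light labels are unknown. Split these labels into $k$ groups of $p$, and distribute each group among $f_1,\dots,f_p$ by an independent uniform permutation. This gives $(p!)^k$ networks, whose cut spaces are distinct by Theorem 4.

Give the learner the readings of all sink edges and the exact flows $x_{f_i}$. The other readings can be simulated from these without knowing the permutations. The law of the sink readings does not depend on the permutations.

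Given the sink readings, the flows $x_{f_i}$ are independent Gaussians with a common variance $\tau^2$. Each heavy sink contributes $(s^2+\sigma^2)\sigma^2/(s^2+2\sigma^2)\ge\sigma^2/2$ to it, so $\tau^2\ge k\sigma^2/2$. The conditional mean is $h_i+l_i$. Here $h_i$ is a fixed affine function of the heavy readings, and $l_i$ is the centred contribution of the light readings, with variance

$$\kappa=\frac{ks^4}{s^2+\sigma^2}\le2\xi^2\tau^2.$$

Define a reference law with the same sink readings, under which the $x_{f_i}$ are conditionally independent with laws $\mathcal N(h_i,\tau^2+\kappa)$. It does not depend on the permutations. For each network, the Kullback–Leibler divergence of one sample from this law is

$$\frac p2\log(1+\kappa/\tau^2)\le p\log(1+\xi^2).$$

The mutual information between the network and the data is therefore at most $n_sp\log(1+\xi^2)$. Since $p!\ge p^{p/2}$ and $p\ge4$, Fano's inequality gives

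$$n_sp\log(1+\xi^2)\ge\tfrac12k\log p!-\log2\ge\tfrac18kp\log p.$$

The bounds on $k$ and $p$ complete the proof. **Q.E.D**

Theorems 3, 4 and 7 together give the sample complexity.

**Corollary 1.** *Fix $\varepsilon>0$ and $0<\delta\le1/2$, and let $3\le\Delta\le\min(e/8,e^{1-\varepsilon})$. For every $\xi>0$, the worst-case number of samples needed to recover $\mathcal C$ with probability $1-\delta$, over networks with at most $e$ edges and internal degrees at most $\Delta$, is*

$$\Theta\left(1+\frac{\Delta\log e}{\log(1+\xi^2)}\right).$$

*The constants depend only on $\varepsilon$ and $\delta$. The same holds for exact recovery of arborescence networks.*

## 7. Results and Discussions

The null space of $X^T$ can equal $\mathcal C$ only if $n_s\ge e-m$, and $e-m>e/2$ for an arborescence network. The table compares this requirement with the present results, for fixed $\delta$.

| Result | Networks | Errors | Samples | Time |
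|---|---|---|---|---|
| [2] | all, up to 2-isomorphism | none | at least $e-m$ | polynomial |
| [1] | arborescences, exactly | none | more than $e$ | polynomial |
| Theorems 3, 4 | both of the above | known covariance | $O\big(1+\frac{\Delta\log e}{\log(1+\xi^2)}\big)$ | polynomial for fixed $\Delta$ |
| Theorem 5 | arborescences with independent demands, exactly | unknown variances | $O(\Delta(1+1/\xi)^2\log e)$ | $O(n_se^2)$ |
| Theorem 6 | as in Theorems 3, 4 | none | 1 | polynomial |

At fixed degree and noise level, the sample size falls from linear to logarithmic in $e$. By Corollary 1, loops, multiple sources and correlated base loads raise the worst-case sample size by at most a constant factor.

The guarantees rely on the Gaussian fluctuations and errors in (2), and we have not optimized the constants. Algorithm 2 matches the lower bound only when $\xi$ is bounded above. We do not know whether the rate of Corollary 1 can be reached for all networks in time polynomial in both $e$ and $\Delta$. Finding even one node equation resembles sparse principal component analysis with a negative spike, where there is evidence that efficient methods need a sample size quadratic in the sparsity [21].

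## 8. Conclusions

The number of steady states needed to learn a conserved network is governed by its degree and its signal-to-noise ratio, and grows only logarithmically with its size. The upper bound rests on two facts. Short conservation equations fall into polynomially many classes modulo shorter ones, and a nearly correct equation is exposed by its correlation with the flows it omits. A family of arborescences shows that the resulting rate is optimal at every noise level.

## References

1. Satya Jayadev P., S. Narasimhan, N. Bhatt. Learning conserved networks from flows. arXiv:1905.08716 (2019).
2. A. Rajeswaran, S. Narasimhan. Network topology identification using PCA and its graph theoretic interpretations. arXiv:1506.00438 (2015).
3. S. J. Pappu, R. Pasumarthy, N. Bhatt. Predicting unknown directed links of conserved networks from flow data. *J. Complex Networks* 9(6) (2021).
4. D. Deka, S. Backhaus, M. Chertkov. Tractable structure learning in radial physical flow networks. arXiv:1608.05064 (2016).
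5. A. Rayas, R. Anguluri, G. Dasarathy. Learning the structure of large networked systems obeying conservation laws. *NeurIPS* (2022).
6. M. J. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inf. Theory* 55 (2009).
7. C. Aksoylar, V. Saligrama. Sparse recovery with linear and nonlinear observations: dependent and noisy data. arXiv:1403.3109 (2014).
8. R. Connelly, S. J. Gortler, L. Theran. Reconstruction in one dimension from unlabeled Euclidean lengths. arXiv:2007.06550 (2020).
9. R. E. Gomory, T. C. Hu. Multi-terminal network flows. *J. SIAM* 9 (1961).
10. W. S. Fung, R. Hariharan, N. J. A. Harvey, D. Panigrahi. A general framework for graph sparsification. *SIAM J. Comput.* 48 (2019). The form used here is Theorem 1.6 of Fung and Harvey, arXiv:1005.0265; dummy edges appear in its Section 3.2.
11. R. E. Bixby, D. K. Wagner. An almost linear-time algorithm for graph realization. *Math. Oper. Res.* 13 (1988).
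12. H. Whitney. 2-isomorphic graphs. *Amer. J. Math.* 55 (1933).
13. D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *J. ACM* 51 (2004).
14. B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28 (2000).
15. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry* (1997).
16. K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1 (2001).
17. J. A. Tropp, A. C. Gilbert. Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Trans. Inf. Theory* 53 (2007).
18. A. K. Fletcher, S. Rangan. Orthogonal matching pursuit: a Brownian motion analysis. arXiv:1105.5853 (2011).
19. A. K. Lenstra, H. W. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.* 261 (1982).
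20. A. M. Frieze. On the Lagarias–Odlyzko algorithm for the subset sum problem. *SIAM J. Comput.* 15 (1986).
21. J. A. Kelner, F. Koehler, R. Meka, D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409 (2024).
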